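# Tails of the density of states for almost diagonal and critical random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the high-energy tail of the integrated density of states (DOS) of infinite orthogonal and unitary Gaussian matrices whose variances decay at least as $|x_i-x_j|^{-2\alpha}$, $\alpha>1/2$. For equidistant sites $x_j$ and off-diagonal variances below the Wigner-Dyson value, the ratio of this tail to that of the diagonal matrix tends to an explicit product. Its first order is the virial correction of Yevtushenko and Kravtsov. For critical power-law banded matrices the product equals $(\sinh\pi b/\pi b)^\beta$ at every bandwidth $b$. This value is a lower bound for all stationary arrangements of the sites with unit density and finite local moments, and only the lattice attains it. We also find the critical tail for every sub-Poissonian arrangement. For independent sites the ratio diverges at any $b>0$, although the mean sum of the variances is finite. It grows as $E^{2b}$ in the orthogonal case and as $E^{-2/3}\exp[\frac32(2\pi bE)^{2/3}]$ in the unitary case.

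---

Random matrices whose entries fall off as a power of the distance from the diagonal are among the simplest models of the localization transition. Their entries $H_{i\ge j}$ are independent centered Gaussian variables with

$$
\langle H_{ii}^2\rangle=\frac1\beta,\qquad \langle|H_{ij}|^2\rangle=\frac12f(x_i-x_j),\quad i\ne j. \tag{1}
$$

The off-diagonal entries are real for $\beta=1$ and circular complex for $\beta=2$. The *power law banded random matrices* (PLBRM) [1] have $x_j=j$ and

$$
f(x)=\frac1{1+|x/b|^{2\alpha}}. \tag{2}
$$

The case $\alpha=1$ is critical. The unitary model of Moshe, Neuberger and Shapiro (MNS) [2] has the same critical profile, but its sites $x_j$ are rescaled random phases, which form the determinantal gas of Gaudin [3]. The two models thus belong to one family, labeled by the arrangement of the sites.

Yevtushenko and Kravtsov [4] calculated the DOS of almost diagonal matrices, $f=2b^2\mathcal F$ with $b\ll1$, in the leading order of the virial expansion [5]. They showed that the corrections for PLBRM and MNS differ in their order in $b$. For $x_j=j$ and $E\gg1$ they obtained

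$$
\rho(E)\approx g(E)\,[1+\beta b^2\mathcal R],\qquad g(E)=\sqrt{\frac\beta{2\pi}}\,e^{-\beta E^2/2},\qquad \mathcal R=2\sum_{m\ge1}\mathcal F(m), \tag{3}
$$

and concluded that the tail remains Gaussian when $\mathcal R$ is finite. Equation (3) accounts for two interacting levels. It leaves open whether larger groups of levels take over as $E\to\infty$ at fixed $b$.

Later rigorous studies of wide band matrices address the DOS in the bulk [6] and the localization lengths of PLBRM [7]. For a matrix of fixed size, precise tails follow from the Laplace method for Gaussian fields [8], which gives the finite version of the product (13) below. Tails are also known for the invariant ensembles [9] and for the unitary MNS [2], and the formation of a Gaussian tail by a single site is a classical idea [10]. We know of no exact tail asymptotics for the infinite PLBRM or for its version with independent sites.

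In this paper we determine how far Eq. (3) can be improved. Let $\mathcal N(E)$ be the mean number of levels above $E$ per site in the infinite system, and put

$$
K(E)=\mathcal N(E)/\mathcal N_P(E),\qquad \mathcal N_P(E)=\int_E^\infty g(\lambda)\,d\lambda .
$$

For the critical profile, every fixed $b>0$ and every arrangement as defined below, we prove that

$$
\liminf_{E\to\infty}K(E)\ \ge\ \Big(\frac{\sinh\pi b}{\pi b}\Big)^{\beta}. \tag{4}
$$

For PLBRM, $K(E)$ converges to this bound. For any other arrangement the inequality is strict. There is no matching upper bound, since independent sites give

$$
K(E)\sim
\begin{cases}
\dfrac{(4E/e)^{2b}}{\Gamma(1+b)}, & \beta=1,\\[3mm]
\dfrac{e^{3\nu/2}}{\sqrt3\,\nu},\quad \nu=(2\pi bE)^{2/3}, & \beta=2.
\end{cases} \tag{5}
$$

Here $\sim$ means that the ratio tends to one. We first derive three general formulae, Eqs. (11), (13) and (14), and then apply them to the specific models.

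Consider the ensemble (1) with any even profile $0\le f(x)\le C(1+|x|)^{-2\alpha}$, $\alpha>1/2$. An *arrangement* is a stationary, simple, almost surely nonempty point process $\{x_j\}$ of unit density on the line. We require that the number $n(U)$ of sites in a bounded interval $U$ have finite moments of all orders. The *lattice* is $\mathbb Z$ with a uniform random shift. We write $\langle\dots\rangle_0$ for the Palm average, in which $x_0=0$ and the sites are numbered in increasing order.

An arrangement is *sub-Poissonian* if, for some $A$ and all measurable $h\ge0$,

$$
\Big\langle\prod_j[1+h(x_j)]\Big\rangle\le\exp\Big(A\int h\,dx\Big). \tag{6}
$$

Independent sites (the Poisson process) satisfy this with $A=1$. By Hadamard's inequality, so do determinantal arrangements with a Hermitian kernel, including Gaudin's gas.

Let $H_U$ be the matrix on the sites in $U$, and let $T(H,E)={\rm Tr}\,(H-E)_+$. This function is convex in $H$ and does not increase when $H$ is replaced by a block-diagonal part. Superadditivity gives

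$$
I(E):=\lim_{N\to\infty}\frac{\langle T(H_{[0,N)},E)\rangle}N=\sup_N\frac{\langle T(H_{[0,N)},E)\rangle}N\ \ge\ I_P(E):=\int_E^\infty\mathcal N_P(\lambda)\,d\lambda. \tag{7}
$$

We define $\mathcal N=-I'$ by the right derivative. By convexity, $\mathcal N$ is the limit of the mean counting function per site at all its continuity points. Bounding the derivative of a positive convex function $G$ by difference quotients also shows that

$$
\frac{G(E+x/E)}{G(E)}\to e^{-\beta x}\ \text{ for all }x\quad\Longrightarrow\quad -G'(E)\sim\beta E\,G(E). \tag{8}
$$

This applies, in particular, to $I_P$.

Throughout, $E\to\infty$ with the model fixed, and the constants $c,C>0$ may depend on the model. We call a term *negligible* if it is $O(e^{-\beta E^2/2-E^c})$. Such a term is $o(I_P)$ even after multiplication by a power of $E$. The estimates below are unaffected if the threshold in $T$ is shifted by $O(1/E)$ while the auxiliary lengths are kept fixed.

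We use three known inequalities, all at fixed sites.

(a) For a Hermitian matrix $B$ with independent centered Gaussian entries, the noncommutative Khintchine inequality [11] gives

$$
\langle{\rm Tr}\,B^{2p}\rangle\le(2p)^p\sum_i\Big(\sum_j\langle|B_{ij}|^2\rangle\Big)^p. \tag{9}
$$

(b) Let an $n\times n$ matrix have independent centered real Gaussian entries of variance at most 1, with row and column sums of the variances at most $m$. Its mean norm is at most $C(\sqrt m+\sqrt{\log n})$ [12]. Splitting into triangular real and imaginary parts extends this to Hermitian and anti-Hermitian matrices.

(c) The density of $H$ is proportional to $e^{-\beta\|H\|_*^2/2}$, where $\|H\|_*^2=\sum_iH_{ii}^2+\sum_{i\ne j}|H_{ij}|^2/f(x_i-x_j)$ and identically zero entries are omitted. If $\Phi$ is 1-Lipschitz in this norm, then [13]

$$
{\rm Prob}\,(\Phi>\langle\Phi\rangle+r)\le e^{-\beta r^2/2},\qquad r\ge0. \tag{10}
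$$

In particular, let $\Phi$ be a norm with $\|H\|\le\Phi\le\|H\|_*$, and let the matrix size be at most $E^C$. Then the event $\Phi>E+1+\langle\Phi\rangle$ contributes negligibly to $\langle T(H,E)\rangle$.

*The general lower bound.* For every profile and arrangement in the above class,

$$
\liminf_{E\to\infty}K(E)\ \ge\ \Big\langle\prod_{j\ne0}[1-f(x_j)]^{-\beta/2}\Big\rangle_0, \tag{11}
$$

where a factor with $f\ge1$ is understood as $+\infty$.

To prove this, take a site $i$ in $[0,N)$. Let $\varepsilon=H_{ii}$, let $v$ be the rest of the $i$th column, and let $H'$ be the complementary minor. Call the site regular if $|v|$, $|H'v|$ and $|H'^2v|$ are at most $M$. All Wick terms are nonnegative, so $\langle|H'^kv|^2\rangle\le\langle(H^{2k+2})_{ii}\rangle$. By Eq. (9) and the moment assumption, the mean number of irregular sites is at most $CN/M^2$.

At a regular site with large $\varepsilon$, the vector $\varphi=(1,\ v/\varepsilon+H'v/\varepsilon^2)$ satisfies

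$$
|\varphi-e_i|\le C_M/\varepsilon,\qquad |(H-\varepsilon-|v|^2/\varepsilon)\varphi|\le C_M/\varepsilon^2 .
$$

If $\varepsilon\ge E-|v|^2/E+2E^{-3/2}$, then $\varepsilon+|v|^2/\varepsilon\ge E+E^{-3/2}$. The spectral weight of $e_i$ above $E$ is then $1-o(1)$. Given $v$ and $H'$, this condition on $\varepsilon$ has probability $[e^{\beta|v|^2}+o(1)]\,\mathcal N_P(E)$. Both errors are uniform in $N$.

The number of levels above $E$ is the sum of these spectral weights over $i$. Letting $N\to\infty$ and then $E\to\infty$, we find for any $M'$ that

$$
\liminf K\ge\langle\min(e^{\beta|v|^2},M')\rangle_0-CM'/M^2 .
$$

Now let $M\to\infty$ and then $M'\to\infty$. Since $\beta|v|^2=\sum_{j\ne0}\gamma_jf(x_j)$, where the $\gamma_j$ are independent Gamma variables of shape $\beta/2$ and unit scale, Eq. (11) follows.

*Reduction to a finite interval.* Upper bounds require a cut of the system. We may assume $\alpha\le1$ in the bound on $f$. Put $\Lambda=\lceil E^{8/(2\alpha-1)}\rceil$. For the lattice and for sub-Poissonian arrangements,

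$$
I(E)\le\Lambda^{-1}\langle T(H_{[0,\Lambda)},E-E^{-2})\rangle+\text{negligible}. \tag{12}
$$

Indeed, divide the line into intervals of length $\Lambda$ with a uniform random offset. The average of the corresponding block-diagonal parts of $H=H_{[0,N)}$ is $H-B$, where $B_{ij}=H_{ij}\min(1,|x_i-x_j|/\Lambda)$. We have

$$
T(H,E)\le T(H-B,E-E^{-2})+T(B,E^{-2}).
$$

By convexity, the first term gives the first term of Eq. (12). The second is at most $E^{4p}\,{\rm Tr}\,B^{2p}$.

The variances of $B$ are at most $C\max(\Lambda,|x_i-x_j|)^{-2\alpha}$. An interval $U$ of length $\Lambda$ has $\langle e^{n(U)}\rangle\le e^{C\Lambda}$, so $\langle n(U)^k\rangle^{1/k}\le C\Lambda$ for $k\le\Lambda$. Equation (9), with the Hölder and Minkowski inequalities, therefore gives $\langle{\rm Tr}\,B^{2p}\rangle\le CN(Cp\Lambda^{1-2\alpha})^p$ for $p<\Lambda\le N$. With $p=\lfloor E^3\rfloor$, the error per site is at most $C(C/E)^p$, which is negligible.

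*The exact amplitude for the lattice.* If $\max_{m\ge1}f(m)<1$, then

$$
\lim_{E\to\infty}K(E)=\prod_{m\ge1}[1-f(m)]^{-\beta}. \tag{13}
$$

Otherwise $K(E)\to\infty$.

The divergence and the lower bound are contained in Eq. (11). For the upper bound take $H=H_{[0,\Lambda)}$ and let $\sigma_1\ge\sigma_2$ be its largest singular values. The norm $\Phi=(\sigma_1^2+\sigma_2^2)^{1/2}$ has mean $O(\sqrt{\log E})$ by (b). By (c), we may assume that an eigenvalue $\lambda>E$, if present, is $E+o(E)$, and that all the other eigenvalues are $o(E)$.

Fix a small $\eta>0$. For a unit vector $\psi$ with $\max_i|\psi_i|^2\le1-\eta$,

$$
\beta\,{\rm Var}(\psi^\dagger H\psi)=1-\sum_{i\ne j}[1-f(i-j)]\,|\psi_i|^2|\psi_j|^2\le1-c\eta .
$$

The supremum of $\psi^\dagger H\psi$ over such vectors has Lipschitz constant at most $\sqrt{1-c\eta}$. By Eq. (10), it exceeds $E$ with negligible probability.

We may thus assume that the eigenvector of $\lambda$ has $|\psi_i|^2>1-\eta$ at some site. The minor at this site has $\|H'\|\le2\eta E$, and therefore

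$$
\lambda=H_{ii}+v^\dagger(\lambda-H')^{-1}v\le H_{ii}+\frac{|v|^2}{(1-2\eta)E}.
$$

The function $I_P$ is log-concave, so $I_P(E-x)\le I_P(E)\,e^{(1+o(1))\beta Ex}$ uniformly in $x\ge0$. Averaging over $H_{ii}$ and $v$, summing over $i$ and using Eq. (12), we obtain

$$
\limsup\frac I{I_P}\le\prod_{m\ge1}\Big[1-\frac{f(m)}{1-3\eta}\Big]^{-\beta}.
$$

Let $\eta\to0$. Together with the integral of Eq. (11), this gives the limit of $I/I_P$. Equation (8) converts it into Eq. (13).

*The critical tail for random sites.* Now let $f(x)=1/(1+x^2/b^2)$. Close sites have $f$ near 1, so the argument above no longer confines an eigenvector to one site. Define

$$
Y_y=\sum_j\gamma_jf(x_j-y),\qquad Y=Y_0 .
$$

Thus $Y_y/\beta$ is distributed as the squared norm of the column that would couple a test site $y$ to the system. For every sub-Poissonian arrangement and every $b>0$,

$$
\mathcal N(E)\sim\kappa\,\big\langle Y^{1-\beta/2}e^{Y/2}\,\mathbf 1_{Y>\beta E^2}\big\rangle,\qquad \kappa=\frac{\Gamma(\beta/2)}{2\sqrt2\,\pi b}. \tag{14}
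$$

The right-hand side is $-J'(E)$, where

$$
J(E)=\langle W_E(Y)\rangle,\qquad W_E(Y)=\kappa Y^{1-\beta/2}e^{Y/2}\big(\sqrt{Y/\beta}-E\big)_+ .
$$

We will show in four steps that $I\sim J$ and that both functions satisfy the hypothesis of Eq. (8).

We need one preliminary bound. Put $a=E^{-4/3}$. Averaging $e^{(1-a)Y_y}$ over $\gamma_j$ gives the factor $[(1+u^2)/(a+u^2)]^{\beta/2}\le1+1/(a+u^2)$, where $u=(x_j-y)/b$. Since $\int du/(a+u^2)=\pi E^{2/3}$, Eq. (6) implies

$$
\big\langle e^{(1-a)Y_y+t\,n(U)+n(U')}\big\rangle\le e^{C_tL} \tag{15}
$$

for fixed $t\ge0$, any $L\ge E^{2/3}$ and any intervals $U,U'$ of length at most $L$.

*(i) Localization of the eigenvector.* Fix sites in an interval of length at most $E^9$ and a length $\ell\ge\max(1,b)$. Suppose that each cell $[k\ell,(k+1)\ell)$ contains at most $m$ sites, where $\log E\le m\le c_0E^2$ and $c_0$ is a small constant. Let $X_k$ be the diagonal matrix with entries $b^{-1}\min\{(x_j-k\ell)_+,\ell\}$, and put

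$$
\Omega=\max_k\|[X_k,H]\|,\qquad \Phi=(\sigma_1^2+\sigma_2^2+\Omega^2)^{1/2}.
$$

For the critical profile $\|H\|_*^2=\sum_{ij}|H_{ij}|^2[1+(x_i-x_j)^2/b^2]$, so $\Phi\le\|H\|_*$.

The entries of $H$ and of $[X_k,H]$ have variances at most $\min(1,\ell^2/(x_i-x_j)^2)$, with row sums at most $Cm$. Inequality (b), with Eq. (10) for the maximum over $k$, gives $\langle\Phi\rangle\le C\sqrt m$. By (c), we may assume that $\Phi^2\le E^2+CE\sqrt m$.

If $H\psi=\lambda\psi$ with $\lambda>E$ and $|\psi|=1$, it follows that $\sigma_2^2+\Omega^2\le CE\sqrt m\le E^2/4$. Thus $\lambda\le2E$, and all other eigenvalues have modulus at most $E/2$. The identity $(\lambda-H)X_k\psi=[X_k,H]\psi$ then bounds the component of $X_k\psi$ orthogonal to $\psi$:

$$
\psi^\dagger X_k^2\psi-(\psi^\dagger X_k\psi)^2\le C\,\Omega^2/E^2\le C\sqrt m/E. \tag{16}
$$

*(ii) A finite group of sites.* Fix $1\le n\le c_0E^2$ sites in $[0,L)$, where $E^{2/3}\le L\le E^2$. All estimates in this step are uniform in their positions. With $X={\rm diag}(x_j/b)$ we have $\|H\|_*^2={\rm Tr}\,H^2+\|[X,H]\|_{\rm HS}^2$. The normalization integral of the Gaussian weight is

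$$
(2\pi/\beta)^{n/2}(\pi/\beta)^{\beta n(n-1)/4}/D(X),\qquad D(X)=\prod_{i<j}[1+(\xi_i-\xi_j)^2]^{\beta/2},
$$

where the $\xi_i$ are the eigenvalues of $X$.

We separate one eigenpair $(\lambda,\psi)$, as is customary for invariant ensembles (see, e.g., [9]). In a basis that starts with $\psi$,

$$
H=\begin{pmatrix}\lambda&0\\0&H'\end{pmatrix},\qquad X=\begin{pmatrix}\bar x&w^\dagger\\ w&X'\end{pmatrix},\qquad q:=|w|^2=\psi^\dagger X^2\psi-\bar x^2 .
$$

The Jacobian is $|\det(\lambda-H')|^\beta$, if $d\psi$ is the volume on the unit sphere modulo phase. Also $\|[X,H]\|_{\rm HS}^2=2|(\lambda-H')w|^2+\|[X',H']\|_{\rm HS}^2$. With $s=\beta\lambda^2$, the mean density of eigenpairs is therefore exactly

$$
r(\lambda,\psi)=g(\lambda)\Big(\frac s\pi\Big)^{\beta(n-1)/2}\frac{D(X)}{D(X')}\,e^{-sq}\,Q, \tag{17}
$$

$$
Q=\Big\langle|\det(1-H'/\lambda)|^\beta\,e^{2\beta\lambda w^\dagger H'w-\beta|H'w|^2}\Big\rangle_{H'} .
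$$

Here $H'$ belongs to the critical ensemble defined by $X'$. Its covariance is bounded by that of the Wigner-Dyson ensemble.

We estimate the factors for $E/2\le\lambda\le2E$. The inequality $|1-z|\le e^{-z+z^2/2}$ gives

$$
Q\le\Big\langle\exp\Big(2\beta\lambda w^\dagger H'w-\frac\beta\lambda{\rm Tr}\,H'+\frac\beta{2\lambda^2}{\rm Tr}\,H'^2\Big)\Big\rangle\le e^{C(sq^2+n^2/s)} .
$$

The last step is the Cauchy-Schwarz inequality. The linear part of the exponent has variance $O(sq^2+n/s)$, and $\beta\,{\rm Tr}\,H'^2$ is dominated by a $\chi^2$ variable with $n^2$ degrees of freedom.

For $n\le E^{5/6}$ there is also a lower bound. Restrict the average to $\|H'\|\le\lambda/2$, an event of probability $1-O(n^2/s)$. Use $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, and then Jensen's inequality. The linear terms vanish by the symmetry $H'\to-H'$, so $Q\ge e^{-C(n^2/s+nq)}$.

Next let $X^0=\bar x\oplus X'$. Its spectrum is majorized by that of $X$, and ${\rm Tr}\,X^2-{\rm Tr}\,(X^0)^2=2q$. If a symmetric function $G(\xi)$ has Hessian norm at most $\mu$, then both $\mu|\xi|^2/2\pm G$ are convex and symmetric, hence Schur convex. Consequently $|G(X)-G(X^0)|\le\mu q$.

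Apply this to $\log D$ with $\mu=2n$, and to $\frac\beta2\sum_i\log[1+(\xi_i-\bar x)^2]$, at fixed $\bar x$, with $\mu=2$. Since $D(X^0)/D(X')=\det[1+(X^0-\bar x)^2]^{\beta/2}$, we get

$$
D(X)/D(X')=\Pi(\bar x)\,e^{O(nq)},\qquad \Pi(u)=\det[1+(X-u)^2]^{\beta/2}.
$$

We compare $r/g$ with the function

$$
\begin{aligned}
m_s(\psi)&=\Big(\frac s\pi\Big)^{[\beta(n-1)+1]/2}\int_{-1}^{L/b+1}\Pi(u)\,e^{-s\,\psi^\dagger(X-u)^2\psi}\,du\\
&=\Big(\frac s\pi\Big)^{\beta(n-1)/2}\Pi(\bar x)\,e^{-sq+O(n/E+n^2/E^2)} .
\end{aligned} \tag{18}
$$

The second line follows from $\psi^\dagger(X-u)^2\psi=q+(u-\bar x)^2$ and $|(\log\Pi)'|\le n$.

This function can be integrated over $\psi$ exactly. Let $Y_y^L$ be the part of $Y_y$ due to the sites in $[0,L)$, and let $\mathcal P_y$ be its density at fixed sites. It is the squared norm of a Gaussian vector in $\mathbb R^{\beta n}$. In polar coordinates, with $u=y/b$,

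$$
\mathcal P_y(s)=\frac{s^{\beta/2-1}e^{-s}}{\Gamma(\beta/2)}\Big(\frac s\pi\Big)^{\beta(n-1)/2}\Pi(u)\int e^{-s\,\psi^\dagger(X-u)^2\psi}\,d\psi .
$$

Hence

$$
\int m_s\,d\psi=\frac{\Gamma(\beta/2)}{b\sqrt\pi}\,s^{(3-\beta)/2}e^s\int_{-b}^{L+b}\mathcal P_y(s)\,dy, \tag{19}
$$

and the substitution $s=\beta\lambda^2$ gives

$$
J_X(E):=\int_E^\infty d\lambda\,(\lambda-E)\,g(\lambda)\int m_s\,d\psi=\int_{-b}^{L+b}\langle W_E(Y_y^L)\rangle_\gamma\,dy .
$$

For $\theta=\log[r/(g\,m_s)]$, the estimates above read

$$
\theta\le C\Big(\frac nE+\frac{n^2}{E^2}+nq+sq^2\Big),\qquad\text{and}\qquad \theta\ge-C\Big(\frac nE+nq\Big)\ \text{ if }n\le E^{5/6}. \tag{20}
$$

Step (i), with $\ell=L$ and $m=\max(n,\log E)$, shows that only eigenpairs with $\lambda\le2E$ and $q\le C\sqrt{c_0}$ matter. For small $c_0$ they satisfy $\theta\le Cn+sq/2$, so $r\le e^{Cn}g\,m_{s/2}$. We apply Eq. (19) at $s/2\le4E^2$ and use $e^{Y}\le e^{4E^{2/3}}e^{(1-a)Y}$ for $Y\le4E^2$. This gives the rough bound

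$$
\langle T(H,E)\rangle_H\le e^{-\beta E^2/2+Cn+5E^{2/3}}\int_{-b}^{L+b}\langle e^{(1-a)Y_y}\rangle_\gamma\,dy+\text{negligible}. \tag{21}
$$

For $n\le E^{5/6}$ we can be precise. We have $m_s\le\lambda^{Cn}e^{-sq}$ for all $\lambda\ge E/2$, and $\int d\psi\le C^n$. Since $n\log E\ll E^{7/8}$, the regions $\lambda>E+E^{-1/10}$ and $q>E^{-9/8}$ contribute negligibly to both $J_X$ and $\langle T\rangle_H$.

In the remaining region $\theta\to0$ by Eq. (20). There the shift $\lambda\to\lambda+x/E$ multiplies $g$ by $e^{-\beta x}+o(1)$. It changes $s$ by $O(1)$, and so multiplies $m_s$ by $1+o(1)$. Up to negligible terms, and uniformly for bounded $x$, we obtain

$$
\langle T(H,E)\rangle_H=[1+o(1)]\,J_X(E),\qquad J_X(E+x/E)=[e^{-\beta x}+o(1)]\,J_X(E). \tag{22}
$$

*(iii) Averaging over the sites.* Put $\ell_0=E^{3/4}$ and $L_0=E^{4/5}$. Using the sites in $[0,L_0)$, define

$$
\bar J(E')=L_0^{-1}\big\langle J_X(E')\,\mathbf 1_{n\le E^{5/6}}\big\rangle .
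$$

Equations (7) and (22) give $I(E)\ge[1-o(1)]\bar J(E)$. For the converse we start from Eq. (12), where now $\Lambda=\lceil E^8\rceil$, and must control dense groups of sites.

Fix a large constant $M$ and consider the lengths $\ell=2^k\ell_0$, $k\ge0$, with $9M\ell\le c_0E^2$. Call $\ell$ admissible if every cell of length $\ell$ that meets $[-\Lambda,2\Lambda]$ contains at most $M\ell$ sites.

By Eq. (6), the largest length fails to be admissible with probability at most $E^Ce^{-M\ell(\log M-A)}$. For this length $M\ell\ge c_0E^2/18$, so the probability is below $e^{-10E^2}$ if $M$ is large. The second moment of $T(H_{[0,\Lambda)},E)$ is at most $E^C$. By the Cauchy-Schwarz inequality, this event contributes negligibly.

Otherwise let $\ell$ be the smallest admissible length, and apply step (i) with $m=M\ell$. Let $x_*$ be a median of the distribution $|\psi_j|^2$. For the first cell to the right of $x_*$, the entries of $X_k$ vanish on a set of weight at least $1/2$ and equal $\ell/b$ beyond $x_*+2\ell$. A symmetric statement holds on the left. By Eq. (16), the weight of $\psi$ outside $[x_*-2\ell,x_*+2\ell]$ is

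$$
\tau\le C\sqrt M\,E^{-1}\ell^{-3/2}=O(E^{-17/8}).
$$

If $\chi$ projects on an interval $U$ containing this segment, then

$$
(\chi\psi)^\dagger(\lambda-H)\chi\psi=(\psi-\chi\psi)^\dagger(\lambda-H)(\psi-\chi\psi)\le4E\tau .
$$

Thus $H_U$ has an eigenvalue above $\lambda-O(E^{-9/8})$. Set $L=L_0$ if $\ell=\ell_0$, and $L=8\ell$ otherwise. Outside the event discarded in step (i),

$$
T(H_{[0,\Lambda)},E-E^{-2})\le\frac1{L-4\ell}\int_{-L}^{\Lambda}T\big(H_{[z,z+L)},E-E^{-10/9}\big)\,dz. \tag{23}
$$

If $\ell=\ell_0$, each window contains at most $2ML_0\le E^{5/6}$ sites. By Eq. (22), this case contributes at most $[1+o(1)]\bar J(E)$ to Eq. (12), up to a negligible term.

If $\ell>\ell_0$, each window contains at most $9M\ell\le c_0E^2$ sites, so Eq. (21) applies. Since $\ell/2$ is not admissible, we may insert the factor $\sum_{U'}e^{n(U')-M\ell/2}\ge1$, where $U'$ runs over at most $E^C$ cells of length $\ell/2$. Equation (15) then bounds the contribution by a negligible term plus

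$$
E^C\exp(-\beta E^2/2+C\ell-M\ell/2),
$$

with $C$ independent of $M$. For large $M$ the sum over the $O(\log E)$ lengths is negligible. Together with Eq. (22), this proves

$$
I(E+x/E)\sim\bar J(E+x/E)\sim e^{-\beta x}\bar J(E). \tag{24}
$$

*(iv) Removal of the window.* Since $W_E$ is increasing and $Y_y^{L_0}\le Y_y$, we have $\bar J\le(1+2b/L_0)J$.

Conversely, $J(E)=\langle W_E(Y_y)\rangle$ for each $y\in[\ell_0,L_0-\ell_0]$, and

$$
W_E(Y)\le e^{-\beta E^2/2+3E^{2/3}}e^{(1-a)Y}.
$$

By Eq. (15), the event $n([0,L_0))>E^{5/6}$ contributes negligibly.

So does the event $Y_y-Y_y^{L_0}>\delta:=E^{-1/4}$. To see this, insert the factor $\exp[t(Y_y-Y_y^{L_0}-\delta)]$ with $t=\ell_0^2/4b^2$. Outside the window $(1+t)f\le1/2$, so the average over each $\gamma_j$ there is at most $1+2(1+t)f(x_j-y)$. By Eq. (6), the contribution is at most $\exp(-\beta E^2/2+C\ell_0-t\delta)$, and $t\delta\propto E^{5/4}$.

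Outside these two events, $W_E(Y_y)\le[1+o(1)]\,W_{E-\delta/E}(Y_y^{L_0})$. Integration over $y$ and Eq. (24) give $J\le[1+o(1)]\bar J$. Hence $I\sim J$, and Eq. (8) applies to both. This completes the proof of Eq. (14).

We now turn to the specific models.

*Power law banded random matrices.* The profile (2) satisfies $f(m)<1$ at every $b$. For $\alpha>1/2$, Eq. (13) gives

$$
\lim_{E\to\infty}K(E)=\prod_{m\ge1}\Big[1+\Big(\frac bm\Big)^{2\alpha}\Big]^\beta . \tag{25}
$$

At $\alpha=1$ this is $(\sinh\pi b/\pi b)^\beta$ by Euler's product. The periodic version of PLBRM used in [4] has the same limiting DOS. Indeed, if the two matrices are built from the same Gaussian variables, their mean squared Hilbert-Schmidt distance is $o(N)$.

*The Moshe-Neuberger-Shapiro model and other arrangements.* For the profile (2), the right-hand side of Eq. (11) is $\langle\exp\sum_{m\ne0}V(|x_m|)\rangle_0$, where $V(x)=\frac\beta2\log[1+(b/x)^{2\alpha}]$. The derivative $V'(x)=-\alpha\beta b^{2\alpha}/[x(x^{2\alpha}+b^{2\alpha})]$ is strictly increasing, so $V$ is strictly convex on $x>0$.

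Unit density implies $\langle x_m\rangle_0=m$. As in the classical argument for one-dimensional crystals with convex repulsion [14], Jensen's inequality gives

$$
\liminf_{E\to\infty}K(E)\ \ge\ \exp\sum_{m\ne0}\langle V(|x_m|)\rangle_0\ \ge\ \prod_{m\ge1}\Big[1+\Big(\frac bm\Big)^{2\alpha}\Big]^\beta . \tag{26}
$$

The second inequality is strict unless $x_m=m$ almost surely. This proves Eq. (4) and its extension to all $\alpha>1/2$: *PLBRM has the smallest tail among all arrangements.*

In particular, Gaudin's gas gives a strictly larger tail at every $b$. For comparison, the large-size fermionic formula of Ref. [2], its Eq. (6), gives the amplitude $(e^{2\pi b}-1)/2\pi b$. This exceeds the unitary PLBRM value by the factor $2\pi b/(1-e^{-2\pi b})$.

*The critical model with independent sites.* For the Poisson process and any ${\rm Re}\,a>0$,

$$
Z(a):=\langle e^{(1-a)Y}\rangle=\exp\Big\{b\int\Big[\Big(\frac{1+u^2}{a+u^2}\Big)^{\beta/2}-1\Big]du\Big\}. \tag{27}
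$$

The expressions below show that $Z$ is integrable along vertical lines. Hence $Y$ has a density $\mathcal P$, and $e^s\mathcal P(s)=\int e^{as}Z(a)\,da/2\pi i$. Equation (14) becomes

$$
\mathcal N(E)\sim\int_E^\infty g(\lambda)\,k(\beta\lambda^2)\,d\lambda,\qquad k(s)=\frac{\Gamma(\beta/2)}{b\sqrt\pi}\,s^{(3-\beta)/2}e^s\mathcal P(s). \tag{28}
$$

If $k$ is asymptotic to a function whose logarithmic derivative tends to zero, then $K(E)\sim k(\beta E^2)$.

For $\beta=1$, the function $Z$ is analytic off the negative real axis. Uniformly in $|\arg a|\le3\pi/4$,

$$
b^{-1}\log Z(a)=
\begin{cases}
\log(16/a)-2+o(1), & a\to0,\\
-2\sqrt a+O(1), & a\to\infty .
\end{cases}
$$

For the first line, subtract $\int_{-1}^1du/\sqrt{a+u^2}=\log(4/a)+o(1)$. The remainder tends to $\log4-2$ by dominated convergence. For the second line, subtract $\int(|u|/\sqrt{a+u^2}-1)\,du=-2\sqrt a$.

We deform the contour to the rays $\arg a=\pm3\pi/4$, joined by an arc of radius $1/s$. Since $|Z(a)|\le C|a|^{-b}$ in the sector, dominated convergence and Hankel's formula give

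$$
e^s\mathcal P(s)\sim\Big(\frac{16}{e^2}\Big)^b\frac{s^{b-1}}{\Gamma(b)},\qquad k(s)\sim\frac{(16s/e^2)^b}{\Gamma(1+b)} .
$$

With $s=E^2$ this is the first line of Eq. (5).

For $\beta=2$, we have $Z(a)=\exp[\pi b(a^{-1/2}-a^{1/2})]$. Put $a_0=(\pi b/2s)^{2/3}$, $\nu=2a_0s$ and $a=a_0(1+it)$. Then

$$
e^s\mathcal P(s)=\frac{a_0}{2\pi}\int\exp\Big\{\nu\Big[\frac{1+it}2+(1+it)^{-1/2}\Big]-\pi b\sqrt a\Big\}\,dt .
$$

The square bracket equals $\frac32-\frac38t^2+O(t^3)$, and its real part is at most $\frac12+(1+t^2)^{-1/4}$. Also $\int|e^{-\pi b\sqrt a}|\,|da|$ is bounded, so the region $|t|>1$ is exponentially smaller than the saddle point contribution. The Laplace method gives

$$
e^s\mathcal P(s)\sim a_0\sqrt{\frac2{3\pi\nu}}\;e^{3\nu/2},\qquad k(s)\sim\frac{e^{3\nu/2}}{\sqrt3\,\nu}.
$$

At $s=2E^2$ we have $\nu=(2\pi bE)^{2/3}$, which gives the second line of Eq. (5).

Finally, we compare these results with the two-level formula (3). On the lattice, substituting $f=2b^2\mathcal F$ into Eq. (13) gives $1+\beta b^2\mathcal R+O(b^4)$. The conclusion of Ref. [4] about the tail, in integrated form, therefore holds beyond perturbation theory. The amplitude is finite precisely when $2b^2\max\mathcal F<1$. The difference between PLBRM and MNS, found in [4] for $b\ll1$, persists in the tail at every $b$.

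For random sites, convergence of the mean sum of the variances no longer suffices. With independent sites this mean is $\pi b/2$, which can be arbitrarily small, yet $K(E)$ diverges. This does not contradict Eq. (3), which was derived for the lattice. The divergence comes from close sites, where the matrix is not almost diagonal. Indeed, if a critical arrangement has a pair correlation function $R_2$, then Eq. (11) gives

$$
\liminf_{E\to\infty} K(E)\ge1+\int\big[(1+b^2/x^2)^{\beta/2}-1\big]R_2(x)\,dx .
$$

A finite amplitude thus requires $R_2(x)/|x|^\beta$ to be integrable at the origin. The repulsion of phases in MNS, although it acts only at distances of order $b$, is necessary for that model to have a finite amplitude.

All the results concern the integrated DOS as $E\to\infty$ at fixed $b$. We have not proved pointwise asymptotics for $\rho(E)$, or uniformity in $b$.

**References**

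[1] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[2] M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. **73**, 1497 (1994); arXiv:cond-mat/9403085.

[3] M. Gaudin, Nucl. Phys. **85**, 545 (1966).

[4] O. Yevtushenko and V. E. Kravtsov, *Density of states for almost diagonal random matrices*, arXiv:cond-mat/0309548.

[5] O. Yevtushenko and V. E. Kravtsov, J. Phys. A **36**, 8265 (2003). For a later supersymmetric formulation see O. Yevtushenko and A. Ossipov, arXiv:cond-mat/0701444.

[6] M. Disertori, M. Lohmann and S. Sodin, arXiv:1810.13150.

[7] J. Fan, F. Yang and J. Yin, arXiv:2604.12248.

[8] V. I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields* (AMS, 1996), Theorem 8.2; S. Kuriki, A. Takemura and J. E. Taylor, arXiv:2108.02118, Theorem 2.9.

[9] P. J. Forrester, arXiv:1111.1350.

[10] I. M. Lifshitz, S. A. Gredeskul and L. A. Pastur, *Introduction to the Theory of Disordered Systems* (Wiley, 1988).

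[11] F. Lust-Piquard, C. R. Acad. Sci. Paris **303**, 289 (1986); A. Buchholz, Math. Ann. **319**, 1 (2001).

[12] A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016), Theorem 3.1.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Theorem 5.6.

[14] J. Hubbard, Phys. Rev. B **17**, 494 (1978).
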